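# WHAT DO PER-STEP METRICS DETERMINE ABOUT SEQUENTIAL TESTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned log-likelihood ratio (LLR) is usually validated one time step at a time and then deployed inside a stopping rule. We determine how much sequential performance such validation can reveal, for arbitrarily dependent data. Suppose that two streams are equally informative at every fixed time and that the first admits a test with error $\alpha$. For every $\rho>1$, the second admits a test whose mean decision time is at most $(\rho-1)/\log\rho$ times larger and whose error is at most $\alpha(2+\log(1/\alpha)/\log\rho)$. We prove that this tradeoff is optimal, including its leading constant. If the error may grow only by a non-integer factor $b>1$, the worst-case slowdown has order $\alpha^{-1/\lfloor b\rfloor}$. An explicit per-step metric attains the optimal tradeoff and gives a finite-sample guarantee for checkpoint selection. For change detection, per-step regime predictions give no comparable bound. Finally, we show that the LLR remains an adequate learning target. With time-dependent thresholds chosen from the law of whole trajectories, SPRT and CUSUM match any procedure within sharp constant factors, simultaneously in their error probabilities and delay distributions.

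## 1 INTRODUCTION

The Sequential Probability Ratio Test (SPRT) and the Cumulative Sum (CUSUM) procedure both stop when accumulated LLR evidence crosses a threshold. They are exactly optimal for i.i.d. observations (Wald & Wolfowitz, 1948; Moustakides, 1986). For general dependent observations, the classical guarantees are asymptotic and require the normalized LLR to converge (Lai, 1981; 1998).

When the LLR is learned, one must choose among saved models, or *checkpoints*. Anonymous (2026) observes that cross-entropy (CE) and accuracy can choose badly, and attributes this to their scoring each time step separately. That work proposes to learn the LLR up to positive scale and to validate it by the area under its operating curve. Its ordering theorem concerns a one-parameter noise family at high thresholds. It leaves open whether the failure belongs to these two metrics or to per-step validation as such. This leads to our question:

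*If we know everything about a model's predictions at each fixed time, what do we know about the sequential tests that it supports?*

For classification, we know the speed–accuracy tradeoff up to a logarithmic factor in the error, and no better. Theorem 3.3 gives the exact exchange rate between lost time and lost accuracy. The upper bound is attained by the *Summed Abstention Rate (SAR)*, which adds up how often a fixed-time classifier must abstain to keep its error small. The lower bound constructs two perfectly calibrated checkpoints on which every per-step metric agrees. A constant-threshold SPRT works well with the first, and no test works comparably with the second.

For change detection the gap is unbounded (Proposition 3.6). In neither task is the LLR itself at fault. Theorem 3.7 is a constant-factor Wald–Wolfowitz theorem for arbitrary streams, with counterparts for CUSUM and the multiclass SPRT.

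Comparison of experiments goes back to Blackwell (1953). Greenshtein (1996) treats exact comparison of sequential experiments, and Li & Liu (2026) rank repeated experiments under sequential sampling. It is known that marginal laws do not fix the value of a stopping problem (Hobson & Neuberger, 2017). To our knowledge, the size of this ambiguity in sequential testing has not been determined. Appendix C discusses the other closest results.

## 2 SEQUENTIAL TESTS AND PER-STEP LAWS

**Streams and tests.** A label $Y\in\{1,\dots,K\}$ and a stream $X=(X_1,X_2,\dots)$ have an arbitrary joint law. Binary labels are written $0,1$. Let $\pi_t$ be the posterior of $Y$ given $X_{1:t}$, and let $R_t=1-\max_k\pi_t(k)$ be the *risk*. A test $(T,D)$ consists of a possibly randomized stopping time $T\ge1$ and a terminal decision $D$. The optimal speed–accuracy tradeoff is
$$N_X(\alpha):=\inf\{\mathbb E T:\ \mathbb P(D\ne Y)\le\alpha\}.$$

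**Checkpoints.** A checkpoint $q$ computes a probability vector $q_t$ from $X_{1:t}$. It predicts $\arg\max_k q_t(k)$ with confidence $\max_kq_t(k)$. A *per-step metric* is any function of the laws of $(Y,q_t)$, $t\ge1$. This includes CE, accuracy, ROC curves and calibration error, combined over time in any way.

**Step-by-step comparison.** A stream $X'$ *dominates $X$ step by step* if, for every $t$, a Markov kernel that does not see the label turns $X'_{1:t}$ into a record with the law of $X_{1:t}$ under each label. Two streams are *twins* if $(Y,\pi_t)$ has the same law for both at every $t$. Twins dominate each other, because the posterior is sufficient. Their posteriors can be viewed as two calibrated checkpoints that read different channels of one stream. No per-step metric separates them.

We begin by recording that CE and accuracy can be arbitrarily misleading.

**Proposition 2.1 (CE and accuracy can prefer the slower checkpoint).** *For every integer $H\ge10$ there are binary streams $X,X'$ such that the posterior of $X'$ has better CE and accuracy at every $t<H$, both posteriors are perfect afterwards, and*
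$$N_X(0)\le2,\qquad N_{X'}(H^{-2}/2)\ge H/2.$$

*Proof.* Let $Y$ be uniform. At time 1, $X$ shows $Y$ with probability $1-1/H$ and a blank otherwise, while $X'$ shows a bit that is wrong with probability $H^{-2}$. Both are then blank until they show $Y$ at time $H$. Their error rates are $1/(2H)$ and $H^{-2}$. Their CE values are $(\log2)/H$ and at most $(1+2\log H)/H^2$. Waiting for $Y$ on $X$ takes mean time at most 2. A test on $X'$ with error at most $H^{-2}/2$ stops before $H$ with probability at most $1/2$. □

## 3 THEORY

### 3.1 A per-step surrogate for the mean decision time

At a fixed time, let the checkpoint answer when its confidence exceeds a threshold and abstain otherwise. Throughout, ties at a threshold may be broken at random (Appendix A).

**Definition 3.1 (Summed Abstention Rate).** Fix $\alpha\in(0,1)$. Let $u_t$ be the least abstention probability at time $t$ among thresholds for which the probability of answering wrongly is at most $\alpha$. Put $\bar u_0=1$ and $\bar u_t=\min_{1\le s\le t}u_s$. Then
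$$\mathrm{SAR}_q(\alpha):=\sum_{t\ge0}\bar u_t\,\mathbf 1\{\bar u_t>\alpha\}.$$
We write $\mathrm{SAR}_X$ when $q$ is the posterior of $X$.

SAR is a per-step metric and does not require the true LLR. For balanced binary labels it is unchanged by positive rescaling of the learned LLR.

**Proposition 3.2 (The true posterior minimizes SAR).** *For every checkpoint $q$ on $X$, $\mathrm{SAR}_X(\alpha)\le\mathrm{SAR}_q(\alpha)$. Moreover, $\mathrm{SAR}_X(\alpha)\le N_X(\alpha)$.*

### 3.2 Main theorem: the exact price of per-step validation

For $\rho>1$, define
$$a_\rho:=\frac{\rho-1}{\log\rho},\qquad b_\rho(\alpha):=2+\frac{\log(1/\alpha)}{\log\rho}.$$
As $\rho$ varies, $a_\rho$ takes every value in $(1,\infty)$.

**Theorem 3.3 (Per-step laws determine sequential performance up to a sharp logarithm).** *Fix $\rho>1$.*

*(1)* ***SAR is attainable.*** *Every checkpoint $q$ with finite $\mathrm{SAR}_q(\alpha)$ yields a test with mean time at most $a_\rho\mathrm{SAR}_q(\alpha)$ and error at most $b_\rho(\alpha)\alpha$. The test compares confidence with a threshold at finitely many times. In particular, if $X'$ dominates $X$ step by step, then*
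$$N_{X'}\big(b_\rho(\alpha)\alpha\big)\le a_\rho\,\mathrm{SAR}_X(\alpha)\le a_\rho N_X(\alpha).\tag{1}$$

*(2)* ***On a finite horizon, the comparison holds under all labels at once.*** *Here the label and decision sets may be arbitrary, and no prior is needed. If $X'$ dominates $X$ step by step and $(T,D)$ is a test on $X$ with $T\le H$, then some test $(\tau,d)$ on $X'$ satisfies*
$$\mathbb E_y\tau\le a_\rho\,\mathbb E_yT,\qquad \mathbb P_y(d\in B)\le\Big(1+\frac{\log H}{\log\rho}\Big)\mathbb P_y(D\in B)$$
*for every label $y$ and every set of decisions $B$.*

*(3)* ***Both bounds are sharp.*** *For every $\varepsilon>0$ and all sufficiently small $\alpha$, there are balanced binary twins $X,X'$ with the following properties. A constant-threshold SPRT on $X$ has error $\alpha$ and stopping time $T\le H=O(1/\alpha)$. Every test on $X'$ with $\mathbb E\tau\le a_\rho\mathbb ET$ has*
$$\mathbb P(d\ne Y)\ge(1-\varepsilon)\,\frac{\log(1/\alpha)}{\log\rho}\,\alpha .$$

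*Proof sketch.* The upper bounds inspect the stream along a randomly shifted geometric grid. Each inspection costs one copy of the error, and rounding to the grid costs a factor $a_\rho$ in time.

For the lower bound, records fall into cohorts that receive evidence at geometrically spaced times. In $X'$, each cohort passes through a period of residual uncertainty, so a test must wait or accept new errors for every cohort. In $X$, the same marginal uncertainty is carried throughout by one group of records, which a test pays for only once. The residual risk in $X'$ decays at the rate that makes all stopping stages in that period equally costly. This produces the exact constant. See Appendices B.1–B.2.

**Corollary 3.4 (Three forms of the tradeoff).** *Let $\alpha\downarrow0$ and $L=\log(1/\alpha)$.*

*(1) Uniformly over all streams and all $K$,*
$$\mathrm{SAR}_X(\alpha)\le N_X(\alpha)\le(1+O(1/L))\,\mathrm{SAR}_X(\alpha/L^2).$$

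*(2) The least $C$ such that $N_{X'}(C\alpha)\le CN_X(\alpha)$ for all twins is $(1+o(1))L/\log L$.*

*(3) For fixed non-integer $b>1$, the supremum of $N_{X'}(b\alpha)/N_X(\alpha)$ over twins with $N_X(\alpha)<\infty$ is $\Theta(\alpha^{-1/\lfloor b\rfloor})$.*

Part (1) expresses the optimal sample size of an arbitrary stream through fixed-sample quantities. Part (3) shows that checkpoints with identical per-step metrics can differ polynomially in speed at comparable error levels.

### 3.3 Practical checkpoint selection: a finite-sample guarantee

Fix a finite set $\mathcal M$ of checkpoints before observing $n$ i.i.d. labeled records of length $H$. Put $u_t=1$ for $t>H$. Select the checkpoint that minimizes the empirical SAR at level $(1+\varepsilon)\alpha$.

**Theorem 3.5 (Selection by empirical SAR).** *Let $0<\alpha\le1/4$, $0<\varepsilon\le1/2$ and $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Suppose that $\min_{q\in\mathcal M}\mathrm{SAR}_q(\alpha)<\infty$ and*
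$$n\ge\frac{10}{\varepsilon^2\alpha}\log\frac{24H|\mathcal M|}{\varepsilon\alpha\delta}.$$
*With probability at least $1-\delta$, the selected checkpoint and thresholds computed from the same records give a test with*
$$\mathbb E\tau\le\kappa a_\rho\min_{q\in\mathcal M}\mathrm{SAR}_q(\alpha),\qquad \mathbb P(d\ne Y)\le\kappa\, b_\rho(\alpha)\,\alpha .$$

No model of the estimation error is assumed. If some candidate is the exact posterior of the features that it reads, Proposition 3.2 extends the comparison to every test on those features with error at most $\alpha$. The proof is in Appendix B.3.

### 3.4 Beyond classification and per-step calibration

In change detection, the changepoint $\nu$ may be infinite, and per-step validation scores predictions of the current regime $Y_t=\mathbf 1\{\nu\le t\}$. The delay $(\tau-\nu)^+$ is zero when $\nu=\infty$.

**Proposition 3.6 (No analogue for change detection).** *For all positive integers $A,M$, there are a prior for $\nu$ and two streams with the same joint law of $Y_t$ and its posterior at every $t$, such that the following hold. The first admits a detector with zero delay and false-alarm probability $1/(2M)$. Every detector on the second satisfies*
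$$\mathbb P(\tau<\nu)+\mathbb E(\tau-\nu)^+/A\ge1/2.$$

We now allow thresholds to be chosen from the law of whole trajectories. Let $\Lambda^t_{k\ell}$ be the LLR of $\mathbb P_k$ against $\mathbb P_\ell$ on $X_{1:t}$. For change detection, $\mathbb P_\nu$ is the law with a change at $\nu$, and $\mathbb P_\infty$ is the law with no change. Consider the classical tests with deterministic, time-dependent thresholds:

- The **SPRT** continues while $A_t<\Lambda^t_{10}<B_t$ and decides according to the side of exit.
- **CUSUM** alarms once $\Lambda^t_{\nu\infty}>h_{\nu,t}$ for some $\nu\le t$.
- The **matrix SPRT** declares $k$ once $\Lambda^t_{k\ell}>h_{k\ell,t}$ for all $\ell\ne k$, taking the smallest qualifying $k$.

**Theorem 3.7 (A Wald–Wolfowitz theorem for arbitrary streams).** *Let $a,b>1$ satisfy $1/a+1/b=1$. For any stream and any procedure with stopping time $T$ and decision $D$, the thresholds can be chosen so that the following hold for every $t$.*

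*(1)* ***SPRT.*** *For both $i=0,1$,*
$$\mathbb P_i(\tau>t)\le a\,\mathbb P_i(T>t),\qquad \mathbb P_i(\tau\le t,d\ne i)\le b\,\mathbb P_i(T\le t,D\ne i).$$

*(2)* ***CUSUM.*** *For every $\nu\le t$,*
$$\mathbb P_\nu(\tau>t)\le a\,\mathbb P_\nu(T>t),\qquad \mathbb P_\infty(\tau\le t)\le b\,\mathbb P_\infty(T\le t).$$

*(3)* ***Matrix SPRT.*** *For all $k\ne\ell$,*
$$\mathbb P_k(\tau>t)\le a\big[\mathbb P_k(T>t)+\mathbb P_k(T\le t,D\ne k)\big],$$
$$\mathbb P_\ell(\tau\le t,d=k)\le b\,\mathbb P_\ell(T\le t,D=k).$$

*Each statement fails for some stream if $1/a+1/b>1$.*

*Proof sketch.* Call a record *overdue* if $T$ has stopped on it and the threshold test has not. At each time, stop on the largest upper level set of the LLR in which overdue records carry at least a fraction $1/b$ of the error. Maximality forces overdue records to make up at most a fraction $1/b$ of what remains, under both laws being compared. A Neyman–Pearson rearrangement handles two boundaries, and a cyclic version of the construction handles many LLRs. See Appendix B.5.

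With $a=b=2$, one SPRT is within a factor two of any given test in both error probabilities and in every moment of the sample size under both hypotheses. Likewise, one CUSUM is within a factor two in false-alarm probability and in expected delay at every changepoint. These tests need the LLR only up to positive scale. The theorem therefore justifies the learning target of Anonymous (2026) for dependent data at all error levels.

## 4 CONCLUSION

Per-step laws determine the speed–accuracy tradeoff of classification up to a sharp logarithmic factor, and SAR attains this limit. Finer comparisons, and comparisons of change detectors, need more than per-step predictions. In both tasks, suitably thresholded LLRs are optimal up to constants under arbitrary dependence.

# APPENDIX

## A MATHEMATICAL FOUNDATIONS

**Randomization.** All spaces are standard Borel. The information at time $t$ includes auxiliary independent uniform variables, which do not change any likelihood ratio. LLRs and thresholds may be infinite, and an LLR is set to zero where both densities vanish.

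**Ranks and ties.** Let a statistic $W$ have distribution function $F$ under a mixture of the laws in question with positive weights. With a fresh uniform variable $U$, its *rank* is
$$V=F(W-)+U\,[F(W)-F(W-)].$$
Under the mixture, $V$ is uniform and $W=F^{-1}(V)$ almost surely (Rüschendorf, 2009). Thus $V$ is atomless under each law, and $W$ is a nondecreasing function of $V$. Crossing a threshold with randomized ties means an event of the form $\{V>v\}$.

**Random geometric rounding.** Let $\xi$ be uniform on $[0,1)$. For $x>0$, let $\lceil x\rceil_\xi$ be the least element of $\{\rho^{\xi+j}:j\in\mathbb Z\}$ that is at least $x$. Since $\log_\rho(\lceil x\rceil_\xi/x)$ is uniform on $[0,1)$,
$$\mathbb E\lceil x\rceil_\xi=a_\rho x.\tag{2}$$
For the ordinary ceiling, $\mathbb E\lceil x+\xi\rceil=x+1$ and $\mathbb E\lceil x-\xi\rceil=x$.

## B PROOFS

### B.1 Upper bounds

*Proof of Proposition 3.2.* Any rule at time $t$ that answers on an event $G$ has error at least $\mathbb E[R_t;G]$, with equality for the posterior prediction. Among events of a given probability, this is minimized by a lower level set of $R_t$. Hence thresholding the posterior minimizes abstention among all randomized fixed-time rules with error at most $\alpha$. This proves the first claim.

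Given a test $(T,D)$ with error at most $\alpha$, answering $D$ on $\{T\le t\}$ is one such rule. Therefore the posterior satisfies
$$u_t\le\mathbb P(T>t).\tag{3}$$
Summing over $t$ gives the second claim. □

**Lemma B.1 (Sparse inspections).** *Suppose that for each $t\ge1$ a fixed-time rule has error at most $\alpha$ and abstention probability at most $u_t\le1$. Define $\bar u_t$ as in Definition 3.1, and let $p\in(0,1)$. If $\Sigma:=\sum_{t\ge0}\bar u_t\mathbf 1\{\bar u_t>p\}$ is finite, these rules yield a test with*
$$\mathbb E\tau\le a_\rho\Sigma,\qquad \mathbb P(d\ne Y)\le p+\alpha\big(1+\log_\rho(1/p)\big).$$

*Proof.* Draw $\xi$ and put $J=\lceil\xi+\log_\rho(1/p)\rceil$. Set $p_0=1$, $p_j=\rho^{\xi-j}$ for $1\le j<J$, and $p_J=p$. Let $t_0=0$, and let $t_j$ be the first $t\ge1$ with $u_t\le p_j$. These times are finite because $\Sigma<\infty$.

Apply the given rules at $t_1,\dots,t_J$ and stop at the first answer. At $t_J$, stop in any case. Given $\xi$, the error is at most $J\alpha+p$. Averaging over $\xi$ proves the error bound.

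If $t_{j-1}\le t<t_j$, then $p_j<\bar u_t\le p_{j-1}$. Consequently $\bar u_t>p$ and $\lceil\bar u_t\rceil_\xi=\rho^{\xi-j+1}$. The test survives time $t$ only if it abstained at all earlier inspections, so
$$\mathbb P(\tau>t\mid\xi)\le p_{j-1}\le\lceil\bar u_t\rceil_\xi\,\mathbf 1\{\bar u_t>p\}.$$
The left side vanishes for $t\ge t_J$. Sum over $t$ and use (2). □

*Proof of Theorem 3.3(1).* Apply Lemma B.1 with $p=\alpha$. If $X'$ dominates $X$ step by step, it can simulate every fixed-time rule on $X$. The proof of Proposition 3.2 then gives $\mathrm{SAR}_{X'}\le\mathrm{SAR}_X$, and (1) follows. □

*Proof of Theorem 3.3(2).* Put $J=\lceil\log_\rho H-\xi\rceil$ and $s_j=\min\{H,\lfloor\rho^{\xi+j}\rfloor\}$ for $0\le j\le J$, so that $s_J=H$. At time $s_j$, use the kernel to simulate a record $X_{1:s_j}$ and run $(T,D)$ on it. If that test has stopped, stop with its decision. The simulations at different times need not be consistent with one another.

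A union bound gives $\mathbb P_y(d\in B\mid\xi)\le(J+1)\mathbb P_y(D\in B)$, and $\mathbb EJ=\log_\rho H$. Also, $\mathbb P_y(\tau>s_j\mid\xi)\le\mathbb P_y(T>s_j)$. Thus, given $\xi$, $\tau$ is stochastically no larger than the first inspection time at or after $T$. That time is at most $\lceil T\rceil_\xi$, so (2) completes the proof. □

### B.2 Twin streams and the lower bounds

**Parameters.** Fix a real $g>1$ and integers $M\ge s\ge1$. Put
$$Z=\sum_{j=1-s}^Mg^{-j}\le\frac{g^s}{g-1},\qquad \Phi=\sum_{i=0}^{s-1}(g^s-g^i).$$

**Lemma B.2 (Twin construction).** *Let $0<\alpha\le\Phi g^{-M-s}/(2Z)$. There are balanced binary twins $X,X'$ and a constant-threshold SPRT on $X$ with error $\alpha$ and $T\le\lceil g^M\rceil$, such that the following holds. If a test on $X'$ has mean time at most $a\,\mathbb ET$ and error at most $b\alpha$, then*
$$a(M+Z)+b\Phi\ge(M+2-s)g^s.\tag{4}$$

*Proof.* Set $\eta=\alpha Z/\Phi\le g^{-M-s}/2$. Stage $k\in\{0,\dots,M+1\}$ begins at time $\lceil g^k\rceil$. If several stages begin together, their messages arrive together. Observations not specified below are blank.

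In both streams, time 1 shows a cohort index $j\in\{1-s,\dots,M\}$, independent of $Y$, with probability $z_j=g^{-j}/Z$. Both streams show $Y$ at stage $M+1$. For $j\le k<j+s$, define
$$r_{j,k}=\eta\,(g^{j+s}-g^k)\in(0,1/2).$$

*Step 1: the stream $X'$.* Cohort $j$ receives no evidence before stage $j$. At each stage $k\in\{0,\dots,M\}$ with $j\le k<j+s$, it receives a copy of $Y$ flipped with probability $r_{j,k}$. At stage $j+s$, if there is one, it sees $Y$.

Since $r_{j,k}$ decreases in $k$, we can generate each bit from the next one by an independent flip. The latest bit is then sufficient, and the risk at stage $k$ is exactly $r_{j,k}$. At stage $k\le M$, the risk therefore has the following law:

- mass $\sum_{j>k}z_j$ at $1/2$;
- mass $z_j$ at $r_{j,k}$, for each $k-s<j\le k$;
- all remaining mass at $0$.

*Step 2: the stream $X$.* A cohort $j\ge1$ receives no evidence until it sees $Y$ at stage $j$. A cohort $j\le0$ receives at time 1 a copy of $Y$ flipped with probability $r_{j,0}$. At each stage $1,\dots,M$, an unconfirmed bit with current error probability $r$ is treated as follows. If it is wrong, it stays unconfirmed. If it is correct, it is confirmed with probability $(1-1/g)/(1-r)$.

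The bit thus stays unconfirmed with probability $1/g$, and its error probability then becomes $gr$. By induction, the unconfirmed part of cohort $j\le0$ at stage $k$ has
$$\text{mass } g^{-k}z_j=z_{j+k}\qquad\text{and risk } g^kr_{j,0}=r_{j+k,k}.$$
In particular $gr<1/2$ at every step, so the confirmation probabilities lie in $[0,1]$.

As $j$ runs over $1-s,\dots,0$, the index $j+k$ runs over $k-s+1,\dots,k$. The risk therefore has the law found in Step 1. Both streams are symmetric in the two labels, so this law determines that of $(Y,\pi_t)$. The streams are twins.

*Step 3: the test on $X$.* Stop as soon as the LLR is nonzero. The LLR takes finitely many values, so this is an SPRT with small constant thresholds. It stops at time 1 on cohorts $j\le0$, and at time $\lceil g^j\rceil$ without error on cohorts $j\ge1$. Hence
$$\mathbb P(D\ne Y)=\sum_{j\le0}z_jr_{j,0}=\frac{\eta\Phi}{Z}=\alpha,\qquad \mathbb ET\le1+\frac MZ.$$

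*Step 4: all tests on $X'$.* On a cohort $0\le j\le M+1-s$, we claim that at every time $t$,
$$t+R_t/\eta\ge g^{j+s}.$$
Before stage $j$, we have $R_t/\eta=1/(2\eta)\ge g^{M+s}$. At a stage $j\le k<j+s$, we have $t\ge g^k$ and $R_t/\eta=g^{j+s}-g^k$. From stage $j+s$ on, $t\ge g^{j+s}$. This proves the claim.

Every test has error at least $\mathbb ER_\tau$. Evaluating the claim at $\tau$ and summing over these cohorts gives
$$\mathbb E\tau+\mathbb P(d\ne Y)/\eta\ge(M+2-s)g^s/Z.$$
Multiply by $Z$ and use Step 3 to obtain (4). □

*Proof of Theorem 3.3(3).* Fix $s$ and put $g=\rho^{1/s}$. Take the largest $M$ allowed by Lemma B.2. Since $Z$ stays between $1$ and $g^s/(g-1)$, we have $M\log g=\log(1/\alpha)+O(1)$ and $H=\lceil g^M\rceil=O(1/\alpha)$. With $a=a_\rho$, inequality (4) gives
$$b\ge\Big(\frac{\rho-a_\rho}{\Phi\log g}-o(1)\Big)\log(1/\alpha)\qquad(\alpha\downarrow0).$$
As $s\to\infty$, the Riemann sum $\Phi\log g$ tends to
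$$\int_0^{\log\rho}(\rho-e^x)\,dx=\rho\log\rho-\rho+1=(\rho-a_\rho)\log\rho .$$
Choose $s$ large, and then $\alpha$ small. □

*Proof of Corollary 3.4.* For (1), apply Eq. (1) with $X'=X$, error level $\alpha/L^2$ and $\log\rho=2/L$. Then $a_\rho=1+O(1/L)$, and $b_\rho(\alpha/L^2)\le L^2$ for large $L$.

For the lower bounds in (2) and (3), take $s=1$ and $g\ge2$. Then $Z\le2$ and $\Phi=g-1$. Lemma B.2 applies whenever $\alpha\le g^{-M}/8$, and it gives
$$a(M+2)+b(g-1)\ge(M+1)g.\tag{5}$$

For (2), take $g=L$ and $M=\lfloor\log_g(1/(8\alpha))\rfloor\sim L/\log L$. With $a=b=C$, Eq. (5) gives $C\ge(M+1)g/(M+g+1)\sim L/\log L$. Equation (1) with $\rho=L$ gives the matching upper bound.

For (3), let $M=\lfloor b\rfloor$ and $g=(8\alpha)^{-1/M}$. Equation (5) gives $a\ge(M+1-b)g/(M+2)$, which is the lower bound.

For the upper bound, put $p=(b-M)\alpha$ and run the construction of Lemma B.1 on $X'$ with the deterministic levels $p_j=p^{j/M}$, $1\le j\le M$. Its error is at most $M\alpha+p=b\alpha$, and $\mathbb P(\tau>t)\le p^{-1/M}\bar u_t$. Twins share $\bar u_t$, so (3) gives $\mathbb E\tau\le p^{-1/M}N_X(\alpha)$. □

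### B.3 Proof of Theorem 3.5

*Concentration.* For each checkpoint and time, consider the events "abstain" and "answer wrongly" as the threshold varies. Each family is totally ordered by inclusion, and tie-breaking makes its probabilities vary continuously. In each family choose at most $6/(\varepsilon\alpha)$ events, including the two extremes, whose consecutive probabilities differ by at most $\varepsilon\alpha/4$.

For an event with probability $P$ and empirical frequency $\widehat P$, Bernstein's inequality gives
$$\Pr\big(|\widehat P-P|>\tfrac\varepsilon2\max\{P,\alpha\}\big)\le2e^{-n\varepsilon^2\alpha/10}.$$
Take a union bound over the chosen events, and bracket every other event between two consecutive chosen ones. With probability at least $1-\delta$, all events in all families then satisfy
$$|\widehat P-P|\le\varepsilon\max\{P,\alpha\}.\tag{6}$$

*Comparison.* Assume (6) and put $\alpha'=(1+\varepsilon)\alpha$. A threshold with true error at most $\alpha$ has empirical error at most $\alpha'$. Hence the empirical abstention rate at level $\alpha'$ satisfies $\widehat u_t\le(1+\varepsilon)\max\{u_t,\alpha\}$. The same holds for running minima, so for every $q\in\mathcal M$,
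$$\widehat{\mathrm{SAR}}_q(\alpha')\le(1+\varepsilon)\,\mathrm{SAR}_q(\alpha).\tag{7}$$

Conversely, (6) implies $P\le\max\{\widehat P,\alpha'\}/(1-\varepsilon)$. The empirical thresholds of the selected checkpoint $\widehat q$ therefore have true error at most $\kappa\alpha$, and true abstention probability at most $\min\{1,\max\{\widehat u_t,\alpha'\}/(1-\varepsilon)\}$.

Apply Lemma B.1 to these observable bounds with $p=\kappa\alpha$. Its sum $\Sigma$ is at most $\widehat{\mathrm{SAR}}_{\widehat q}(\alpha')/(1-\varepsilon)$. The result follows from the choice of $\widehat q$, Eq. (7), and $b_\rho(\kappa\alpha)\le b_\rho(\alpha)$. □

### B.4 Proof of Proposition 3.6

Divide the first $MA$ steps into $M$ blocks of length $A$. Let $\nu=\infty$ with probability $1/2$, and otherwise let $\nu$ be the start of a uniformly chosen block. Each stream displays $Y_t$ at every step, except when it displays a flag instead.

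The first stream flags all $M$ blocks if $\nu=1$. It does the same with probability $1/M$ if $\nu=\infty$, and otherwise shows no flag. The second stream flags exactly one block. This is the block starting at $\nu$ if $\nu<\infty$, and a uniformly chosen block otherwise.

In both streams, at every $t\le MA$, a flag occurs together with each value of $Y_t$ with probability $1/(2M)$. The posterior is $1/2$ during a flag and equals $Y_t$ otherwise. The per-step laws therefore agree. On the first stream, alarming at the first flag or displayed 1 has the stated performance.

On the second stream, let $p_j$ be the probability of an alarm by the end of block $j$ on the record consisting of zeros followed by flags in block $j$. Then
$$\mathbb P(\tau<\nu)\ge\frac1{2M}\sum_jp_j,\qquad \mathbb E(\tau-\nu)^+\ge\frac A{2M}\sum_j(1-p_j).$$
Divide the second inequality by $A$ and add. □

### B.5 Proof of Theorem 3.7

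**Lemma B.3 (Maximal threshold set).** *Let $O\subseteq S$ be events observable at time $t$, and let $V$ be the rank of $\Lambda^t_{k\ell}$. There is an event $G=\{V>v\}$ such that*
$$\mathbb P_\ell(S\cap G)\le b\,\mathbb P_\ell(O\cap G),\tag{8}$$
$$b\,\mathbb P_i(O\setminus G)\le\mathbb P_i(S\setminus G)\qquad(i=k,\ell).\tag{9}$$

*Proof.* Let $v$ be the least $x\in[0,1]$ with $\mathbb P_\ell(S,V>x)\le b\,\mathbb P_\ell(O,V>x)$. It exists because both sides are continuous and vanish at $x=1$. This gives (8).

For $x<v$ the inequality is reversed. Subtracting (8) gives
$$b\,\mathbb P_\ell(O,\ x<V\le v)\le\mathbb P_\ell(S,\ x<V\le v).$$
Integrating over level sets shows that $b\,\mathbb E_\ell[f(V);O\setminus G]\le\mathbb E_\ell[f(V);S\setminus G]$ for every nonnegative nondecreasing $f$. Taking $f=1$ gives (9) for $i=\ell$.

The event $\{\Lambda^t_{k\ell}=+\infty\}$ is a $\mathbb P_\ell$-null upper level set of $V$, so minimality of $v$ places it inside $G$ almost surely. Outside $G$ we therefore have $d\mathbb P_k=e^{\Lambda^t_{k\ell}}d\mathbb P_\ell$. Taking $f(V)=e^{\Lambda^t_{k\ell}}$ gives (9) for $i=k$. □

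In each part we choose the thresholds by induction on $t$. The earlier thresholds determine the surviving event $S=\{\tau\ge t\}$ and the overdue event $O=S\cap\{T\le t\}$. We use the following implication, valid under any law because $1-1/b=1/a$:
$$b\,\mathbb P(\tau>t,T\le t)\le\mathbb P(\tau>t)\quad\Longrightarrow\quad\mathbb P(\tau>t)\le a\,\mathbb P(T>t).\tag{10}$$

**Proof of (1).** Each record in $O$ carries a tag in $\{0,1\}$, used only in the analysis. The tag is $D$ if $T=t$, and otherwise it is the tag assigned at time $t-1$. Let $V$ be the rank of $\Lambda^t_{10}$ under $\mathbb P=(\mathbb P_0+\mathbb P_1)/2$.

*Step 1: rearrange the tags.* Choose $c$ with $\mathbb P(O,V>c)=\mathbb P(O,\text{tag}=1)$. The density $d\mathbb P_1/d\mathbb P$ is nondecreasing in $V$, so $\mathbb P_1(O,V>c)\ge\mathbb P_1(O,\text{tag}=1)$. It follows that
$$\mathbb P_0(O,V>c)\le\mathbb P_0(O,\text{tag}=1),\qquad \mathbb P_1(O,V\le c)\le\mathbb P_1(O,\text{tag}=0).\tag{11}$$
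Replace the tag by $\mathbf 1\{V>c\}$.

*Step 2: choose the thresholds.* Apply Lemma B.3 with $(k,\ell)=(1,0)$ to $S\cap\{V>c\}$ and $O\cap\{V>c\}$, and declare 1 on $G\cap\{V>c\}$. Apply it on $\{V\le c\}$ with $(k,\ell)=(0,1)$ and rank $1-V$, and declare 0 on the resulting subset of $\{V\le c\}$. The two stopping sets are disjoint upper and lower level sets of $V$. Adding (9) over the two sides gives the premise of (10) under both laws.

*Step 3: bound the errors.* Let $w_t=\mathbb P_0(\tau>t,T\le t,\text{new tag}=1)$, with $w_0=0$. By (8) and (11),
$$\mathbb P_0(\tau=t,d=1)\le b\,[\mathbb P_0(O,V>c)-w_t]\le b\,[\mathbb P_0(T=t,D=1)+w_{t-1}-w_t].$$
Summing over time proves the error bound under $\mathbb P_0$. The argument under $\mathbb P_1$ is symmetric.

**Proof of (2).** Start with $C=S$, and cycle through $\nu=1,\dots,t$ infinitely often. At each step, apply Lemma B.3 to $C$ and $O\cap C$ with $(k,\ell)=(\nu,\infty)$, and replace $C$ by $C\setminus G$. The sets decrease to an event
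$$C_\infty=S\cap\bigcap_{\nu\le t}\{V_\nu\le v_\nu\},$$
where $V_\nu$ is the rank of $\Lambda^t_{\nu\infty}$. Continue exactly on $C_\infty$.

For each $\nu$, the inequality $b\,\mathbb P_\nu(O\cap C)\le\mathbb P_\nu(C)$ holds infinitely often, and hence in the limit. Thus (10) gives the delay bound. The removed pieces partition $\{\tau=t\}$, and each satisfies (8). Therefore
$$\mathbb P_\infty(\tau=t)\le b\,\mathbb P_\infty(\tau=t,T\le t).$$
The events on the right are disjoint over time. Summing gives the false-alarm bound.

**Proof of (3).** Fix $k$ and put $O_k=O\cap\{D=k\}$. Start with $B=S$, and cycle through the rivals $\ell\ne k$ infinitely often. At each step, apply Lemma B.3 to $B$ and $O_k\cap B$ with the pair $(k,\ell)$, and replace $B$ by $B\cap G$. Up to null sets, the limit $B_k$ is the part of $S$ on which every $\Lambda^t_{k\ell}$ crosses its limiting threshold.

For each rival, (8) holds infinitely often and passes to the limit. Summing (9) over the removed pieces gives the second inequality below:
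$$\mathbb P_\ell(B_k)\le b\,\mathbb P_\ell(O_k\cap B_k)\quad(\ell\ne k),\qquad b\,\mathbb P_k(O_k\setminus B_k)\le\mathbb P_k(S\setminus B_k).\tag{12}$$
Stop on $\bigcup_kB_k$. The first inequality gives $\mathbb P_\ell(\tau=t,d=k)\le b\,\mathbb P_\ell(\tau=t,T\le t,D=k)$. Summing over time proves the error bound.

Next, $S\setminus B_k\subseteq\{\tau>t\}\cup\bigcup_{j\ne k}B_j$. Both parts of (12) therefore give
$$\mathbb P_k(\tau>t,T\le t,D=k)\le\tfrac1b\,\mathbb P_k(\tau>t)+\mathbb P_k(\tau=t,T\le t,D\ne k).$$
Adding $\mathbb P_k(\tau>t,T>t)+\mathbb P_k(\tau>t,T\le t,D\ne k)$ to both sides yields
$$\mathbb P_k(\tau>t)\le\tfrac1b\,\mathbb P_k(\tau>t)+\mathbb P_k(T>t)+\mathbb P_k(T\le t,D\ne k),$$
which rearranges to the claim.

**Sharpness.** Fix $a>1$, an integer $m$, a small $\delta>0$, and $z=(a-1)m+2$. Time 1 shows a type $J$, independent of the regime. Types $1,\dots,m$ each have probability $1/(m+z)$, and type $m+1$ has probability $z/(m+z)$. For $J\le m$, the current regime is displayed at time $J+1$. At every other time the symbol is blank, except that in regime 0 a mark appears independently with probability $\delta(m+2-J)$. Along a blank record, every LLR increment is strictly decreasing in $J$.

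Write $\mathbb P_0,\mathbb P_1$ for the laws under constant regimes. For CUSUM these are $\mathbb P_\infty$ and $\mathbb P_{\nu=1}$, and declaring 1 means raising an alarm. The competitor declares 1 at once on type $m+1$, and otherwise follows the display. It never errs under $\mathbb P_1$, and
$$\mathbb P_0(\text{it declares }1)=\frac z{m+z},\qquad \mathbb P_1(T>t)=\frac{m+1-t}{m+z}\quad(1\le t\le m+1).$$

Suppose a threshold test satisfies the conclusions with factors $a$ and $b'$. It then never declares 0 on a blank record. If type $t\le m$ survived time $t$ with positive $\mathbb P_1$-probability, all larger types would survive almost surely, because their LLRs are strictly smaller. The tail bound would give $m-t+z\le a(m+1-t)$, and hence $z\le(a-1)m+1$, a contradiction.

So on a blank record, each type $j\le m$ declares 1 by time $j$. Type $m+1$ does so by time $m+1$, since $\mathbb P_1(T>m+1)=0$. The error under $\mathbb P_0$ is therefore at least $(1-\delta(m+1))^{m+1}$. Letting $\delta\downarrow0$ and then $m\to\infty$ shows that any factor $b'$ valid for all streams satisfies
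$$b'\ge\lim_{m\to\infty}\frac{m+z}{z}=\frac a{a-1}.$$
The argument also covers the matrix SPRT with $K=2$. □

## C SUPPLEMENTARY DISCUSSION

**Precedents and contribution.** Optimal abstention by posterior thresholding is due to Chow (1970). The connection between abstention and variable-length decisions appears, at the level of error exponents for memoryless models, in Forney (1968) and Lalitha & Javidi (2016). Randomly shifted geometric grids are standard in online search (Kao et al., 1996). Our upper bounds in Theorem 3.3 combine these ideas. The main new ingredient is the twin construction, which shows that no use of per-step laws can improve the resulting tradeoff.

Sufficiency alone does not justify reducing a sequential problem to a statistic. The additional condition is transitivity (Bahadur, 1954; Irle, 1981), which the LLR of a dependent stream may lack. Time-dependent SPRT boundaries were studied by Kiefer & Weiss (1957), shown optimal for independent nonstationary data by Liu & Blahut (1992), and learned by backward induction by Ebihara et al. (2025).

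The closest precedent for Theorem 3.7 is Ma & Tzamos (2023). For a single Bayes cost, they obtain competitive ratios $2$ and $e/(e-1)$ with deterministic and randomized rules that read the path of the posterior risk. Theorem 3.7 concerns the classical threshold tests. It controls each error probability and the whole delay distribution under each hypothesis, and it covers change detection.

**Scope.** The lower bounds are worst-case constructions in which LLRs may be infinite, and we make no empirical claim about typical datasets. For an uncalibrated checkpoint, SAR certifies an attainable mean time but need not bound its best mean time from below. The thresholds in Theorem 3.7 depend on the data law and the competitor. Its CUSUM guarantee averages over the pre-change history, so it is not a statement about Lorden's worst-history delay.
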